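# Approximation of zeros of bounded maximal monotone mappings without the inverse duality map: exact limits for algebraic, smooth and linearly preconditioned methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a separable, infinite-dimensional, uniformly convex and uniformly smooth real Banach space. Chidume and Idu approximate zeros of bounded maximal monotone maps $A:E\to 2^{E^*}$ without resolvents, but they apply the inverse duality map at every step. We ask how far this remaining operation can be simplified. A deterministic method that learns about $A$ only through its values is called *universal* if it converges strongly to a zero of every such $A$ that has one. We prove that a universal method built from linear operators and bilinear forms, with arbitrary adaptive decisions, exists if and only if $E$ is isomorphic to a Hilbert space. We also characterize the spaces that admit universal methods built from polynomials of a given degree, from $C^k$ maps, or from linear preconditioners followed by continuous operations. In $L_p$, $1<p<\infty$, polynomials suffice exactly when $q=p/(p-1)$ is an even integer. The least possible degree is then $q$, the degree of the Chidume–Idu recursion. Our counterexamples are gradients of strictly convex quadratic functionals that attain their minimum. We give applications to Hammerstein equations on $L_p\times L_q$ and to convex minimization.

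**MSC:** 47H05; 47J25; 46B20; 46G25; 65J15

**Keywords:** monotone mapping; duality map; separating polynomial; preconditioning; strong convergence

## 1 Introduction

Let $E$ be a real Banach space. A map $A:E\to2^{E^*}$ is *monotone* if $\langle x-y,\mu-\nu\rangle\ge0$ whenever $\mu\in Ax$ and $\nu\in Ay$. We call it *bounded* if it is everywhere defined and carries bounded sets to bounded sets. The inclusion $0\in Ax$ covers convex minimization and many integral and differential equations.

In a Hilbert space the values of $A$ can be added to the iterates. Strongly convergent schemes, such as that of Bruck [1], then consist of linear operations alone. In a general Banach space the values lie in $E^*$ and must be carried back to $E$.

### 1.1 The recursion of Chidume and Idu

Chidume and Idu carry the values back by the inverse of the normalized duality map $J$. Their theorem on $J$-fixed points has the following consequence.

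**Theorem 1.1** (Chidume and Idu [2, Theorem 3.5 and Corollary 4.1]) *Suppose that $E$ is uniformly convex and uniformly smooth, and that $A$ is a bounded maximal monotone map with a zero. Under suitable conditions on $\lambda_n,\theta_n\in(0,1)$, the recursion*
$$x_{n+1}=J^{-1}\big[Jx_n-\lambda_n\mu_n-\lambda_n\theta_n(Jx_n-Ju)\big],\qquad \mu_n\in Ax_n,\tag{1.1}$$
*converges strongly to a zero of $A$.*

Apart from the evaluation of $A$, the only nonlinear operation needed to run (1.1) is $J^{-1}$. It may be expensive. In a Sobolev space, for instance, $J$ has an explicit formula [2, Remark 6], but applying $J^{-1}$ means solving a quasilinear elliptic equation. One would like to replace $J^{-1}$ by linear preconditioners, perhaps combined with $J$, with line searches, or with adaptive Galerkin subspaces. Failing that, one might hope for a polynomial or smooth replacement.

### 1.2 Earlier lower bounds

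Several known results point to difficulties. Levy and Duchi [3] proved dimension-dependent regret lower bounds for linearly preconditioned gradient methods on $\ell_p$ balls. Their bounds concern rates in online optimization, and do not address convergence for one fixed operator. Borchard and Wachsmuth [4] showed that a space carrying a strongly convex function with Lipschitz derivative is isomorphic to a Hilbert space. Uncomplemented null spaces obstruct linear generalized inverses (see the discussion in [5]). Our examples have trivial null spaces, so that obstruction is absent.

Closest to our work are two results in Hilbert space. Seidman [6] showed that least-squares projection methods can fail to converge. Ben-Artzi, Hansen, Nevanlinna and Seidel [7] showed that general infinite linear systems cannot be solved in one limit from their matrix entries. Matrix entries are information of degree one in the terminology below.

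This paper determines exactly when each of the proposed replacements is possible in a separable, uniformly convex and uniformly smooth space (Theorem 3.9). The main step is a lower bound valid in every separable infinite-dimensional Banach space (Theorem 3.7). It combines the adversary technique of Nemirovsky and Yudin [8] with the theory of separating polynomials and smooth bumps of Kurzweil [9] and Bonic and Frampton [10]. Its central ingredient is a rank-one perturbation that moves the solution a long way and goes undetected for a prescribed number of steps. For algebraic methods, every number read during those steps is preserved exactly, so their decisions need not even be measurable.

## 2 Preliminaries

Throughout, $E$ is a separable infinite-dimensional real Banach space. Polynomials between Banach spaces are assumed continuous. They are therefore bounded and uniformly continuous on bounded sets. Smoothness is meant in the Fréchet sense, and $\rightharpoonup$ denotes weak convergence. A *bump* is a nonzero real function with bounded support. We write $L_p=L_p(0,1)$.

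For $x\in E$ and $y\in E^*$, put
$$V(x,y)=\|x\|^2-2\langle x,y\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2 .$$
In the next three lemmas $E$ is uniformly convex and uniformly smooth. In such a space $J^{-1}$ is homogeneous and uniformly continuous on bounded sets.

**Lemma 2.1** (Alber and Ryazantseva [11]) *For $x\in E$ and $y,g\in E^*$,*
$$V(x,y)+2\langle J^{-1}y-x,g\rangle\le V(x,y+g).$$

**Lemma 2.2** (Reich [12]; see also [2, Lemma 2.5]) *Let $A$ be maximal monotone with a zero. For each $t>0$ there is a unique $w_t$ with $0\in Jw_t+tAw_t$. As $t\to\infty$, $w_t$ converges strongly to a zero of $A$.*

**Lemma 2.3** (Kamimura and Takahashi [13]) *If $\{w_n\}$ is bounded and $V(w_n,Jx_n)\to0$, then $\|w_n-x_n\|\to0$.*

We also need some classical facts about smooth functions.

**Lemma 2.4** ([9, 10, 14]; see [15, Chapters V and VIII])

(a) *If a separable Banach space has a $C^k$ bump, $1\le k\le\infty$, then every continuous map from it into a Banach space is a uniform limit of $C^k$ maps.*

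(b) *If $q\in(1,\infty)$ is not an even integer, then $\ell_q$ and $L_q$ have $C^k$ bumps exactly when $k<q$.*

(c) *Every real polynomial on $\ell_q$ of degree less than $q$ is weakly sequentially continuous.*

**Definition 2.5** A map $\Psi$ from $E^*$ into a normed space is *separating* if $\inf_{\|h\|=1}\|\Psi(h)-\Psi(0)\|>0$. For $d,k\in\{1,2,\dots,\infty\}$ we consider three conditions.

- $(\mathrm{Pol}_d)$: for some $m$ there is a separating polynomial $E^*\to\mathbb R^m$ of degree at most $d$.
- $(\mathrm{Bump}_k)$: $E^*$ has a $C^k$ bump.
- $(\mathrm{Emb})$: for some $m$, $E^*$ is isomorphic to a subspace of $E^m$.

Here and below, $d=\infty$ means that the degrees of the polynomials are unrestricted.

**Remark 1** A separating $C^k$ map $\Psi:E^*\to\mathbb R^m$ yields a $C^k$ bump. Take a smooth $\chi$ with $\chi(0)=1$ and sufficiently small support. Then $\chi(\Psi(h)-\Psi(0))$ vanishes near the unit sphere, and we redefine it to be zero outside the unit ball. In particular, $(\mathrm{Pol}_\infty)$ implies $(\mathrm{Bump}_\infty)$.

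Under $(\mathrm{Pol}_d)$, take the nonconstant homogeneous parts $Q_1,\dots,Q_l$ of the coordinates of a separating polynomial. They satisfy
$$c\|h\|\le [h]:=\max_j|Q_j(h)|^{1/\deg Q_j}\le C\|h\|,\qquad h\in E^*,\tag{2.1}$$
for some $c,C>0$.

The following lemma is a routine consequence of Kwapień's theorem [16], which says that a Banach space of type 2 and cotype 2 is isomorphic to a Hilbert space.

**Lemma 2.6** *Condition $(\mathrm{Pol}_2)$ holds if and only if $E$ is isomorphic to a Hilbert space.*

*Proof* The square of an equivalent Hilbert norm on $E^*$ is separating.

Conversely, assume (2.1) with degrees at most two. Square the linear $Q_j$, rescale, and adjoin negatives. This gives symmetric bilinear forms $\beta_1,\dots,\beta_m$, of norm at most some $C$, such that $\|h\|^2\le\max_j\beta_j(h,h)$.

Take $h_1,\dots,h_n\in E^*$ and independent uniform random signs $\varepsilon_i$. Put
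$$M_i=\sum_{r\le i}\varepsilon_rh_r,\qquad a^2=\mathbb E\|M_n\|^2,\qquad s^2=\sum_i\|h_i\|^2 .$$
Every subsum of $M_n$ has second moment at most $a^2$. Partition the indices into sets $I_j$ on which $\|h_i\|^2\le\beta_j(h_i,h_i)$. Averaging $\beta_j$ at the subsum over $I_j$ gives $\sum_{i\in I_j}\beta_j(h_i,h_i)\le Ca^2$. Hence $s^2\le mCa^2$, and $E^*$ has cotype 2.

Next,
$$\beta_j(M_n,M_n)=\sum_i\beta_j(h_i,h_i)+2\sum_i\varepsilon_i\beta_j(M_{i-1},h_i),$$
and the terms of the last sum are orthogonal random variables. Therefore
$$a^2\le\sum_j\mathbb E|\beta_j(M_n,M_n)|\le mC(s^2+2as),$$
so $E^*$ has type 2. By Kwapień's theorem $E^*$, and hence $E$, is isomorphic to a Hilbert space. □

## 3 Main results

**Definition 3.1** A *method* on $E$ is a deterministic rule, independent of $A$, that selects $x_1\in E$ and then selects each $x_{n+1}$ as a function of the values $\mu_i\in Ax_i$, $i\le n$. It is *universal* if, for every bounded maximal monotone $A$ with a zero and every choice of the values, $\{x_n\}$ converges strongly to a zero of $A$. We distinguish three types.

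(a) *Algebraic methods of degree $d$.* To each $\sigma\in\mathbb R^{n-1}$, $n\ge1$, are assigned a polynomial $P_\sigma:(E^*)^{n-1}\to E$ of degree at most $d-1$ and a polynomial $Q_\sigma:(E^*)^n\to\mathbb R$ of degree at most $d$. The method reads one real number $s_n$ at each step:
$$x_n=P_\sigma(\mu_1,\dots,\mu_{n-1}),\qquad s_n=Q_\sigma(\mu_1,\dots,\mu_n),\qquad \sigma=(s_1,\dots,s_{n-1}).$$
The dependence of the polynomials on $\sigma$ is arbitrary.

(b) *Methods of class $C^k$.* Here $x_{n+1}=P_n(\mu_1,\dots,\mu_n)$, where $P_n:(E^*)^n\to E$ is of class $C^k$.

(c) *Linearly preconditioned methods.* Here
$$x_{n+1}=\Psi_n\big((U_n\mu_i)_{i\le n},\ (\langle x_i,\mu_j\rangle)_{i,j\le n}\big),$$
where $U_n:E^*\to E^{m_n}$ is bounded and linear and $\Psi_n:E^{nm_n}\times\mathbb R^{n^2}\to E$ is continuous.

The conditions *associated* with these types are $(\mathrm{Pol}_d)$, $(\mathrm{Bump}_k)$ and $(\mathrm{Emb})$, respectively.

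**Example 1** An algebraic method can read several numbers by repeating a point. Degree one covers Galerkin methods that read finitely many numbers $\langle v,\mu_i\rangle$ per step. Their subspaces and penalties may be chosen from those numbers in any manner.

Degree two covers all recursions
$$x_{n+1}=x_1+\sum_{i\le n}U_{n,i}\mu_i$$
whose bounded linear operators $U_{n,i}:E^*\to E$ are chosen from finitely many numbers such as $\langle x_i,\mu_j\rangle$ and $\langle U\mu_i,\mu_j\rangle$. Preconditioned conjugate gradients for quadratic functionals is an example.

**Example 2** If $E$ is uniformly smooth and $U:E^*\to E$ is bounded and linear, then
$$x_{n+1}=x_n-\lambda_nU\big(\mu_n+\theta_n(Jx_n-Ju)\big)$$
is linearly preconditioned. Methods of this type may freely apply $J$, and the norm of $E$, to the vectors they construct in $E$.

We now describe our test problems. Let $\mathcal B$ be the Banach space of sequences $B=(g_j)$ in $E^*$ with $\|B\|^2=\sum_j\|g_j\|^2<\infty$. We regard $B$ as the compact operator $x\mapsto(\langle x,g_j\rangle)_j$ from $E$ to $\ell_2$. For $h\in E^*$ and $w\in\ell_2$, the operator $h\otimes w:x\mapsto\langle x,h\rangle w$ lies in $\mathcal B$ and has norm $\|h\|\|w\|$.

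Give $\Omega=\mathcal B\times E$ the maximum norm. For $\omega=(B,z)\in\Omega$, put
$$f_\omega(x)=\tfrac12\|B(x-z)\|^2,\qquad A_\omega x=f_\omega'(x)=B^*B(x-z).\tag{3.1}$$
The map $A_\omega$ is continuous, affine and monotone, hence bounded and maximal monotone. If $B$ is injective, then $z$ is its only zero. We write $x_n(\omega)$ for the iterates of a given method applied to $A_\omega$.

**Lemma 3.2** *There are open sets $O_1,O_2,\ldots\subset\Omega$ with the following properties.*

(a) *If $(B,z)\in\Omega_0:=\bigcap_iO_i$, then $B$ is injective and has dense range.*

(b) *If $S:\Omega\to\mathbb R^l$, $l\ge0$, is $C^1$ and $S'(\omega)$ is onto, then $\omega$ lies in the closure of $O_i\cap S^{-1}(S(\omega))$ for every $i$.*

*In particular, $\Omega_0$ is a dense $G_\delta$ subset of $\Omega$.*

*Proof* Let $\{\varphi_j\}\subset E^*$ separate the points of $E$, and let $\{e_j\}$ be the standard basis of $\ell_2$. Enumerate as $O_i$ all the open sets
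$$\{(B,z):\operatorname{dist}(\varphi_j,B^*\ell_2)<1/r\}\quad\text{and}\quad\{(B,z):\operatorname{dist}(e_j,BE)<1/r\},\qquad j,r\in\mathbb N .$$
Then (a) holds.

For (b), let $\omega=(B,z)$. Finitely supported sequences are dense in $\mathcal B$. Hence $S'(\omega)$ is bijective on some $l$-dimensional subspace $Z\subset\Omega$ whose operator components all vanish beyond a fixed coordinate $m$. By the implicit function theorem, every $\omega'$ near $\omega$ can be moved into $S^{-1}(S(\omega))$ by adding an element of $Z$. This correction tends to zero as $\omega'\to\omega$.

Let $B_0$ be the truncation of $B$ after a large coordinate $M\ge m$, and let $\varepsilon>0$ be small. For a set of the first kind, correct $\omega'=(B_0+\varepsilon\varphi_j\otimes e_{M+1},z)$. The resulting operator $B'$ satisfies $(B')^*e_{M+1}=\varepsilon\varphi_j$.

For a set of the second kind, choose a unit vector $x$ annihilated by $B_0$ and by all operator components of $Z$. Choose a unit functional $\varphi$ with $\langle x,\varphi\rangle=1$, and correct $\omega'=(B_0+\varepsilon\varphi\otimes e_j,z)$. The resulting operator satisfies $B'x=\varepsilon e_j$.

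This proves (b). The last assertion follows from the case $l=0$ and Baire's theorem. □

In Lemmas 3.3–3.6 we fix a method of one of the three types and **assume that its associated condition fails**.

**Lemma 3.3** *There are a weakly null net of unit vectors $h_\alpha\in E^*$ and a net $u_\alpha\in E$ with the following properties.*

(a) *According to the type of the method, $\Psi(h_\alpha)\to\Psi(0)$ in norm for every real polynomial $\Psi$ of degree at most $d$, for every real $C^k$ function $\Psi$, or for every bounded linear $\Psi:E^*\to E$.*

(b) *$\langle u_\alpha,h_\alpha\rangle=1$ and $\|u_\alpha\|\le3$. Moreover, $u_\alpha$ eventually lies in each closed subspace of finite codimension. In particular, $u_\alpha\rightharpoonup0$.*

*Proof* No finite tuple of the maps in (a) is separating. For $C^k$ functions this follows from Remark 1, and in the other cases it is the assumption. Thus, for each finite family of these maps and each $\varepsilon>0$, some unit vector $h$ satisfies $\|\Psi(h)-\Psi(0)\|<\varepsilon$ throughout the family. These vectors form a net satisfying (a). Testing with linear functionals, or with rank-one operators, shows that the net is weakly null.

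Let $Y\subset E$ be closed and of finite codimension, and put $c=\liminf_\alpha\|h_\alpha|_Y\|$. Choose $\varphi_\alpha\in Y^\perp$ with $\|h_\alpha-\varphi_\alpha\|=\|h_\alpha|_Y\|$. Since $Y^\perp$ is finite-dimensional, along a subnet these distances tend to $c$ and $\varphi_\alpha\to\varphi$ in norm. Weak lower semicontinuity gives $\|\varphi\|\le c$. Also $1\le c+\|\varphi\|$, so $c\ge1/2$.

Reindex by the pairs $(\alpha,Y)$ with $\|h_\alpha|_Y\|>1/3$, ordered by increasing $\alpha$ and decreasing $Y$. This gives a subnet. For each pair choose $u\in Y$ with $\langle u,h_\alpha\rangle=1$ and $\|u\|\le3$. □

The map $A_\omega$ depends only on the *data* $\Delta\omega=(B,Bz)\in\mathcal B\times\ell_2$. For arbitrary data $(B,b)$, we may run the method on $x\mapsto B^*(Bx-b)$.

For types (b) and (c), let $X_n(B,b)$ be the resulting $n$th iterate. It is continuous in $(B,b)$, and $x_n(\omega)=X_n(\Delta\omega)$.

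For an algebraic method and $\sigma\in\mathbb R^n$, consider the *frozen run* of $n$ steps. It uses the polynomials assigned to the initial segments of $\sigma$, whatever numbers it actually reads. Its iterates $X_i^\sigma(B,b)$ and its readings $S_i^\sigma(B,b)$ are polynomials in $(B,b)$. By induction, the true readings satisfy
$$(s_1(\omega),\dots,s_n(\omega))=\sigma\iff S_i^\sigma(\Delta\omega)=\sigma_i\quad(i\le n).\tag{3.2}$$
When (3.2) holds, $x_i(\omega)=X_i^\sigma(\Delta\omega)$ for $i\le n$.

**Lemma 3.4** *Let $B\in\mathcal B$ and $b,w\in\ell_2$. For types* (b) *and* (c),
$$X_n(B+h_\alpha\otimes w,b)\rightharpoonup X_n(B,b).$$
*For an algebraic method and every frozen run,*
$$X_i^\sigma(B+h_\alpha\otimes w,b)\rightharpoonup X_i^\sigma(B,b),\qquad S_i^\sigma(B+h_\alpha\otimes w,b)\to S_i^\sigma(B,b).$$
*The last two limits persist if a norm-null net is added to the data on the left.*

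*Proof* For a $C^k$ method, apply Lemma 3.3(a) to the $C^k$ functions $h\mapsto\langle X_n(B+h\otimes w,b),\varphi\rangle$, $\varphi\in E^*$.

In the other two cases, write $x_i$, $r_i=Bx_i-b$ and $\mu_i=B^*r_i$ for the run on $(B,b)$. Use a superscript $\alpha$ for the perturbed run. We show by induction that
$$x_i^\alpha\text{ is eventually bounded},\qquad x_i^\alpha\rightharpoonup x_i,\qquad\langle x_i^\alpha,h_\alpha\rangle\to0,\tag{3.3}$$
and that $x_i^\alpha\to x_i$ in norm for type (c). Since $B$ is compact, (3.3) implies
$$\begin{aligned}
r_i^\alpha&=Bx_i^\alpha+\langle x_i^\alpha,h_\alpha\rangle w-b=r_i+o(1),\\
\mu_i^\alpha&=B^*r_i^\alpha+\langle r_i^\alpha,w\rangle h_\alpha=\mu_i+c_ih_\alpha+o(1),
\end{aligned}\tag{3.4}$$
where $c_i=\langle r_i,w\rangle$ and $o(1)$ refers to the norm. The first iterate is fixed, so the assertion holds for $i=1$. Suppose that it holds for $i<j$.

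For type (c), Lemma 3.3(a) and (3.4) show that all arguments of $\Psi_{j-1}$ converge in norm to their unperturbed values. Hence $x_j^\alpha\to x_j$ in norm, and (3.3) follows.

For an algebraic method, let $P$ be the polynomial used at step $j$, and put
$$R(h)=P(\mu_1+c_1h,\dots,\mu_{j-1}+c_{j-1}h).$$
Then $x_j^\alpha=R(h_\alpha)+o(1)$. The polynomials $\langle R(h),\varphi\rangle$ and $\langle R(h),h\rangle$ have degree at most $d$, so Lemma 3.3(a) gives (3.3) for $j$.

The same substitution in the polynomials $Q_\sigma$ proves convergence of the readings. The final assertion follows from uniform continuity on bounded sets. □

Convergence of the readings is not enough when decisions are discontinuous. We therefore single out problems at which the readings can be corrected exactly.

For an algebraic method, write $\omega'\sim_n\omega$ if the first $n$ readings agree. By (3.2), the equivalence classes are norm closed. Let $\sigma$ be the first $n$ readings of $\omega$. We call $\omega$ *$n$-regular* if, for some $I\subset\{1,\dots,n\}$, the map
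$$S=(S_i^\sigma\circ\Delta)_{i\in I}$$
has surjective derivative at $\omega$, and every $\omega'$ sufficiently near $\omega$ with $S(\omega')=S(\omega)$ satisfies $\omega'\sim_n\omega$. We call $S$ a *defining map*. The set $I$ may be empty, and every point is $0$-regular. The $n$-regular points form a relatively open subset of each $\sim_n$-class. Put
$$\Lambda=\{\omega\in\Omega_0:\omega\text{ is }n\text{-regular for infinitely many }n\}.$$

For types (b) and (c), put $\Lambda=\Omega_0$ and let $\omega'\sim_n\omega$ always hold. In all cases, give $\Lambda$ the topology $\tau$ with basic open sets
$$W(\omega,n,r)=\{\omega'\in\Lambda:\omega'\sim_n\omega,\ \|\omega'-\omega\|<r\}.$$

**Lemma 3.5** *The space $(\Lambda,\tau)$ is a Baire space, each $x_n$ is continuous on it, and $\Lambda$ is norm dense in $\Omega$. For an algebraic method, every $n$-regular $\omega$ is a norm limit of points $\omega'\in\Lambda$ with $\omega'\sim_n\omega$.*

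*Proof* Only the algebraic case needs proof. Since the classes are closed, the metric
$$\|\omega-\omega'\|+\sum_{n:\ s_n(\omega)\ne s_n(\omega')}2^{-n}$$
on $\Omega$ is complete. It induces $\tau$ on $\Lambda$, and $\Lambda$ is a $G_\delta$ set for this metric. Thus $(\Lambda,\tau)$ is a Baire space. The map $x_n$ is continuous because it agrees with a polynomial on each $\sim_n$-class.

Let $\omega$ be $m$-regular with defining map $S$. Near $\omega$, its $\sim_m$-class is the submanifold $M=\{S=S(\omega)\}$. On that class, $s_{m+1}$ agrees with a single polynomial $R$ on $\Omega$. There are two possibilities.

- Points of $M$ at which $(S,R)'$ is onto occur arbitrarily near $\omega$. These points are $(m+1)$-regular.
- The derivative $R'$ vanishes on the tangent spaces of $M$ near $\omega$. Then $R$ is constant on $M$ near $\omega$, and $\omega$ itself is $(m+1)$-regular.

In either case there are $(m+1)$-regular points arbitrarily near $\omega$ in its $\sim_m$-class. By Lemma 3.2(b), they can be taken in any prescribed $O_i$.

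Now start from an $n$-regular point $\omega_n$ and a closed ball $K_n$ about it. For $m>n$, choose inductively points $\omega_m\sim_{m-1}\omega_{m-1}$ and closed balls $K_m\subset K_{m-1}\cap O_{m-n}$ about them. Take positive radii tending to zero, so small that every point of $K_m$ in the $\sim_m$-class of $\omega_m$ is $m$-regular. The limit of $\{\omega_m\}$ lies in all these balls and classes. It therefore belongs to $\Lambda\cap K_n$ and is $\sim_n$-equivalent to $\omega_n$. The case $n=0$ gives density. □

The next lemma moves the solution by approximately $a$. Since $B$ is compact, $a$ can be large even when $\delta$ is small.

**Lemma 3.6** *Let $\omega=(B,z)\in\Lambda$, $n\ge1$, $\delta>0$ and $a\in E$, with $\|Ba\|<\delta^2$. Let $G$ be a weakly open set containing $x_n(\omega)$. Then there is $\omega'=(B',z')\in\Lambda$ such that $\omega'\sim_n\omega$ and*
$$\|B'-B\|<\delta,\qquad\|z'-z-a\|<4\delta,\qquad x_n(\omega')\in G.\tag{3.5}$$

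*Proof* *Types (b) and (c).* Choose a finite-rank $B_1\in\mathcal B$ so close to $B$ that $\|B_1-B\|+\|B_1a\|/\delta<\delta$ and $x_n(B_1,z)\in G$. Put $w=-B_1a/\delta$ and
$$\omega_\alpha=\big(B_1+h_\alpha\otimes w,\ \ z+a+(\delta-\langle z+a,h_\alpha\rangle)u_\alpha\big).$$
Eventually $B_1u_\alpha=0$, and then $\Delta\omega_\alpha=(B_1+h_\alpha\otimes w,B_1z)$. By Lemmas 3.3 and 3.4, $\omega_\alpha$ eventually satisfies (3.5). These conditions are open and $\Omega_0$ is dense, so the result follows.

*Type (a).* Choose $m\ge n$ such that $\omega$ is $m$-regular, and let $\sigma$ be its first $m$ readings. Write a defining map as $S=\widetilde S\circ\Delta$, where $\widetilde S=(S_i^\sigma)_{i\in I}$ takes values in $\mathbb R^l$. Let $v\mapsto(C_v,\xi_v)\in\Omega$ be a linear right inverse of $S'(\omega)$. Since $B$ has dense range, there is a linear map $v\mapsto\zeta_v\in E$ for which the operator
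$$Lv=\widetilde S'(B,Bz)\,(0,\ C_va+B\zeta_v)$$
on $\mathbb R^l$ has norm at most $1/4$.

Put $w=-Ba/\delta$, so that $\|w\|<\delta$. For $(t,v)\in\mathbb R\times\mathbb R^l$, define
$$\omega_\alpha(t,v)=\big(B+C_v+t\,h_\alpha\otimes w,\ \ z+\xi_v+t^2(a+\zeta_v)+t\delta u_\alpha\big).$$
By Lemma 3.3 and compactness of $B+C_v$, the second coordinate of $\Delta\omega_\alpha(t,v)$ converges in norm to
$$b(t,v)=(B+C_v)\big(z+\xi_v+t^2(a+\zeta_v)\big)-t^2Ba .$$
Lemma 3.4 therefore gives, for every $(t,v)$,
$$\Phi_\alpha(t,v):=S(\omega_\alpha(t,v))\ \longrightarrow\ \Phi(t,v):=\widetilde S\big(B+C_v,b(t,v)\big).$$
These are polynomials of uniformly bounded degree on a finite-dimensional space. Hence they converge, together with their derivatives, uniformly on compact sets. Direct computation gives
$$b(t,0)=Bz,\qquad\Phi(t,0)=S(\omega),\qquad\partial_v\Phi(t,0)=\mathrm{Id}+t^2L .$$

Choose $\rho>0$ such that $\|\partial_v\Phi-\mathrm{Id}\|\le1/3$ for $0\le t\le1$ and $|v|\le\rho$. Put
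$$\varepsilon_\alpha=\max_{0\le t\le1}|\Phi_\alpha(t,0)-S(\omega)|,$$
so that $\varepsilon_\alpha\to0$. Eventually $\varepsilon_\alpha\le\rho/2$, and $\|\partial_v\Phi_\alpha-\mathrm{Id}\|\le1/2$ on the same set of $(t,v)$. For such $\alpha$ and each $t\in[0,1]$, the map
$$v\mapsto v-\Phi_\alpha(t,v)+S(\omega)$$
is a $\frac12$-contraction of the ball $|v|\le\rho$ into itself. Its fixed point $v_\alpha(t)$ is continuous in $t$ and satisfies $|v_\alpha(t)|\le2\varepsilon_\alpha$. Also $v_\alpha(0)=0$, since $\omega_\alpha(0,0)=\omega$.

As $\partial_v\Phi_\alpha$ is invertible, $t\mapsto\omega_\alpha(t,v_\alpha(t))$ is a path starting at $\omega$ in the real-analytic manifold
$$M=\{\omega':S(\omega')=S(\omega),\ S'(\omega')\text{ is onto}\}.$$
For every $i\le m$, including those outside $I$, the analytic function $S_i^\sigma\circ\Delta$ equals $\sigma_i$ on a neighbourhood of $\omega$ in $M$. By the identity theorem, it equals $\sigma_i$ on the whole component of $M$ containing $\omega$. By (3.2), all points of this component are $\sim_m$-equivalent to $\omega$. They are also $m$-regular, because the component is relatively open in $S^{-1}(S(\omega))$.

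Consider the endpoint $\omega'_\alpha=\omega_\alpha(1,v_\alpha(1))=(B'_\alpha,z'_\alpha)$. It satisfies
$$\|B'_\alpha-B\|\le\|w\|+o(1),\qquad\|z'_\alpha-z-a\|\le3\delta+o(1),$$
and $\Delta\omega'_\alpha=(B+h_\alpha\otimes w,Bz)+o(1)$. By Lemma 3.4,
$$x_n(\omega'_\alpha)=X_n^\sigma(\Delta\omega'_\alpha)\rightharpoonup x_n(\omega).$$
Thus $\omega'_\alpha$ eventually satisfies (3.5). These conditions are relatively open in the $\sim_m$-class of $\omega$. Lemma 3.5 now supplies a point of $\Lambda$ in that class which satisfies them. □

We can now prove the lower bound. The index set $N$ in its statement allows a method to use auxiliary evaluation points that are not required to converge.

**Theorem 3.7** *Let $E$ be a separable infinite-dimensional real Banach space. Consider a method of one of the three types in Definition 3.1, and suppose that the associated condition fails. Let $N\subset\mathbb N$ be infinite.*

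(a) *The pairs $\omega=(B,z)$ for which $B$ is injective and $\{x_n(\omega)\}_{n\in N}$ does not converge strongly to $z$ are dense in $\Omega$. For $C^k$ methods and linearly preconditioned methods, they form a residual set.*

(b) *For some $\omega=(B,z)$ with $B$ injective, $\{x_n(\omega)\}_{n\in N}$ does not even converge weakly to $z$.*

*Proof* Let $C_w$ and $C_s$ be the sets of $(B,z)\in\Lambda$ whose iterates converge to $z$ along $N$ weakly and strongly, respectively. Topological terms in $\Lambda$ refer to $\tau$.

*Claim.* Let $\omega=(B,z)\in\Lambda$, $m\ge1$ and $\eta,\rho>0$. Suppose that
$$\|x_n(\omega')-z\|\le\rho\quad\text{for all }\omega'\in W(\omega,m,\eta)\text{ and all }n\in N,\ n\ge m.\tag{3.6}$$
Then $C_w$ is not dense in $W(\omega,m,3\rho)$.

To prove the claim, put $\delta=\eta/8$. Choose $0<\delta_1<\min\{\delta,\rho/4\}$ with $\delta_1^2+2\rho\delta_1<\delta^2$. Since $B$ is compact and $E$ is infinite-dimensional, there is $a\in E$ with $\|a\|=2\rho$ and $\|Ba\|<\delta_1^2$.

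By Lemma 3.6, the points $\omega_1=(B_1,z_1)\in\Lambda$ satisfying
$$\omega_1\sim_m\omega,\qquad\|B_1-B\|<\delta_1,\qquad\|z_1-z-a\|<4\delta_1$$
form a nonempty set. This set is open and lies in $W(\omega,m,3\rho)$. Suppose that it contains some $\omega_1\in C_w$. Then $z_1$ belongs to the weakly open set $G=\{x:\|x-z\|>\rho\}$. Hence $x_n(\omega_1)\in G$ for some $n\in N$ with $n\ge m$.

We have $\|B_1a\|<\delta_1^2+2\rho\delta_1<\delta^2$. Apply Lemma 3.6 at $\omega_1$ with displacement $-a$. It gives $\omega_2=(B_2,z_2)\in\Lambda$ with
$$\omega_2\sim_n\omega_1,\qquad\|B_2-B\|<2\delta,\qquad\|z_2-z\|<8\delta,\qquad x_n(\omega_2)\in G.$$
Thus $\omega_2\in W(\omega,m,\eta)$, which contradicts (3.6). The claim is proved.

(b) Suppose that $C_w=\Lambda$. Weakly convergent sequences are bounded, so the closed sets
$$\{\omega\in\Lambda:\sup_{n\in N}\|x_n(\omega)\|\le j\},\qquad j\in\mathbb N,$$
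cover $\Lambda$. By Lemma 3.5, one of them contains some $W(\omega,m,\eta)$. Then (3.6) holds with $\rho=j+\|z\|$, and the claim gives a contradiction.

(a) We show that $C_s$ is meagre in $\Lambda$. It is a Borel set, so otherwise it is residual in some $W(\omega_0,m_0,7r)$. The closed sets
$$F_m=\{(B,z)\in\Lambda:\|x_n(B,z)-z\|\le r\text{ for all }n\in N,\ n\ge m\}$$
increase with $m$ and cover $C_s$. One of them therefore has an interior point $\omega\in W(\omega_0,m_0,r)$. After enlarging $m$, we have $W(\omega,m,\eta)\subset F_m$ with $m\ge m_0$ and $\eta\le r$.

Now (3.6) holds with $\rho=2r$. But $C_s\subset C_w$ is dense in $W(\omega,m,6r)$, which is contained in $W(\omega_0,m_0,7r)$. This contradicts the claim.

Thus $\Lambda\setminus C_s$ is residual in $\Lambda$, and by Lemma 3.5 it is norm dense in $\Omega$. For types (b) and (c), $\tau$ is the norm topology on the dense $G_\delta$ set $\Omega_0$, so this set is residual in $\Omega$. □

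**Remark 2** The parameter conditions in [2] involve bounds on $A$ and on the position of a zero. Such knowledge does not rescue the methods in Theorem 3.7. By part (a), strong convergence fails for some problem even if the method is designed for an arbitrarily small ball of $\Omega$.

For the converse we need a version of (1.1) that tolerates errors and whose parameters do not depend on $A$. It uses two familiar devices: normalized steps, and regularization in blocks in the spirit of Bruck [1].

**Lemma 3.8** *Let $E$ be uniformly convex and uniformly smooth. There are continuous maps $G_n:(E^*)^n\to E$ with the following property. If $A$ is bounded and maximal monotone with a zero, $x_1=0$, $\mu_n\in Ax_n$ and*
$$\|x_{n+1}-G_n(\mu_1,\dots,\mu_n)\|\le2^{-n-1},\qquad n\ge1,\tag{3.7}$$
*then $\{x_n\}$ converges strongly to a zero of $A$.*

*Proof* Let
$$\kappa(t)=\sup\{\|J^{-1}y-J^{-1}y'\|:\|y\|\le1,\ \|y-y'\|\le t\}.$$
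Then $\kappa(t)\to0$ as $t\to0$. By homogeneity, $\|J^{-1}y-J^{-1}y'\|\le(1+\|y\|)\kappa(t)$ whenever $\|y-y'\|\le t$.

Choose positive integers $l_j$ with $\kappa(1/l_j)\le j^{-3}$. Split $\mathbb N$ into consecutive blocks $I_j$ of length $jl_j$. For $n\in I_j$, put $\lambda_n=1/l_j$ and $\theta_n=1/j$. Then $\sum_{n\in I_j}\lambda_n\theta_n=1$, and the numbers $\varepsilon_n=2\lambda_n\kappa(\lambda_n)+2^{1-n}$ are summable.

Set $y_1=0$ and
$$g_n=\mu_n+\theta_ny_n,\qquad t_n=\frac{\lambda_n}{1+\|g_n\|},\qquad y_{n+1}=y_n-t_ng_n .$$
Put $\bar x_n=J^{-1}y_n$ and $G_n(\mu_1,\dots,\mu_n)=\bar x_{n+1}$. These maps are continuous.

If $\nu\in Aw$, monotonicity gives
$$\langle\bar x_{n+1}-w,g_n\rangle\ge\langle\bar x_{n+1}-x_n,g_n\rangle+\langle x_n-\bar x_n,\nu+\theta_ny_n\rangle+\langle\bar x_n-w,\nu+\theta_ny_n\rangle .$$
We have $t_n\|g_n\|\le\lambda_n\le1$ and $\|x_n-\bar x_n\|\le2^{-n}$. Lemma 2.1 therefore yields
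$$V(w,y_{n+1})\le V(w,y_n)-2t_n\langle\bar x_n-w,\nu+\theta_ny_n\rangle+\varepsilon_n(1+\|\nu\|+\|y_n\|).\tag{3.8}$$

First let $w$ be a zero of $A$ and take $\nu=0$. Put $a_n=\max\{V(w,y_n),\|w\|^2,1\}$. Then
$$2\langle\bar x_n-w,y_n\rangle\ge V(w,y_n)-\|w\|^2,\qquad1+\|y_n\|\le3a_n .$$
By (3.8), $a_{n+1}\le(1+3\varepsilon_n)a_n$. Hence $\{y_n\}$, $\{x_n\}$ and $\{\mu_n\}$ are bounded, and $t_n\ge c\lambda_n$ for some $c\in(0,1]$.

Next let $w_j$ be as in Lemma 2.2. For $n\in I_j$, use (3.8) with $w=w_j$ and $\nu=-Jw_j/j$. Since
$$2\langle\bar x_n-w_j,y_n-Jw_j\rangle=V(w_j,y_n)+V(\bar x_n,Jw_j),$$
there is a constant $C$ such that
$$V(w_j,y_{n+1})\le(1-c\lambda_n\theta_n)V(w_j,y_n)+C\varepsilon_n,\qquad n\in I_j.\tag{3.9}$$
As $\{w_j\}$ converges, $\sup_n|V(w_{j+1},y_n)-V(w_j,y_n)|\to0$. Thus $b_j=V(w_j,y_{\min I_j})$ satisfies $b_{j+1}\le e^{-c}b_j+o(1)$, and so $b_j\to0$. By (3.9), $\max_{n\in I_j}V(w_j,y_n)\to0$. Lemmas 2.2 and 2.3 show that $\bar x_n$, and hence $x_n$, converges strongly to a zero of $A$. □

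**Theorem 3.9** *Let $E$ be a separable, infinite-dimensional, uniformly convex and uniformly smooth real Banach space, and let $d,k\in\{1,2,\dots,\infty\}$.*

(a) *A universal algebraic method of degree $d$ exists if and only if, for some $m$, there is a separating polynomial $E^*\to\mathbb R^m$ of degree at most $d$.*

(b) *A universal method of class $C^k$ exists if and only if $E^*$ has a $C^k$ bump.*

(c) *A universal linearly preconditioned method exists if and only if $E^*$ is isomorphic to a subspace of $E^m$ for some $m$.*

*Proof* Necessity follows from Theorem 3.7. For sufficiency, we realize (3.7) by a method of the required type. The dual $E^*$ is separable because $E$ is separable and reflexive.

(a) By (2.1) and continuity, each $v\in(E^*)^n$ has an open neighbourhood of the form
$$\{\mu:\max_i[\mu_i-v_i]<r\}$$
on which $\|G_n(\mu)-G_n(v)\|\le2^{-n-1}$. Fix a countable subcover of $(E^*)^n$ by such sets. Membership in any one of them is decided by reading the finitely many numbers $Q_j(\mu_i-v_i)$.

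After receiving $\mu_n$, the method tests these sets in turn. Meanwhile it repeats its current point and ignores the additional values of $A$. Some test succeeds after finitely many readings, and the method then moves to the corresponding point $G_n(v)$. This method is algebraic of degree $d$, with every $P_\sigma$ constant. Apart from repetitions, its iterates satisfy (3.7).

(b) A product of bumps is a $C^k$ bump on $(E^*)^n$. By Lemma 2.4(a), there is a $C^k$ map $P_n$ within $2^{-n-1}$ of $G_n$ everywhere.

(c) Let $U:E^*\to E^m$ be an isomorphic embedding. The map
$$(U\mu_1,\dots,U\mu_n)\mapsto G_n(\mu_1,\dots,\mu_n)$$
is continuous on a closed subspace of $E^{mn}$. By Dugundji's theorem [17], a continuous Banach-valued map on a closed subset of a metric space extends continuously to the whole space. Take $\Psi_n$ to be such an extension. □

## 4 Application to zeros of maximal monotone maps in classical spaces

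The existence of a universal method of a given type is unchanged by isomorphisms of $E$. Theorem 3.7, Theorem 3.9 and Lemma 2.6 therefore give the following characterization.

**Corollary 4.1** *For a separable infinite-dimensional real Banach space $E$, the following are equivalent.*

(a) *There is a universal algebraic method of degree two.*

(b) *Some algebraic method of degree two converges weakly to the zero of every map (3.1) with $B$ injective.*

(c) *$E$ is isomorphic to a Hilbert space.*

**Corollary 4.2** *Let $1<p<\infty$ and $q=p/(p-1)$, and let $E$ be isomorphic to $\ell_p$ or $L_p$.*

(a) *A universal algebraic method of degree $d$ exists if and only if $q$ is an even integer and $d\ge q$.*

(b) *A universal method of class $C^k$ exists if and only if $q$ is an even integer or $k<q$. In particular, there is none of class $C^2$ when $p>2$.*

(c) *A universal linearly preconditioned method exists if and only if $p=2$.*

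*Proof* We may assume that $E$ is $\ell_p$ or $L_p$ and apply Theorem 3.9.

If $q$ is even, then $\|h\|^q$ is a separating polynomial of degree $q$ on $E^*$. If $d<q$, Lemma 2.4(c), applied to the unit vectors of an isometric copy of $\ell_q$ in $E^*$, shows that $(\mathrm{Pol}_d)$ fails. The remaining assertions of (a) and (b) follow from Lemma 2.4(b) and Remark 1.

For (c), the case $p=2$ is clear. If $p>2$, then $E^m$ has type 2 and $E^*$ does not. If $p<2$, then $E^m$ has cotype 2 and $E^*$ does not. In both cases $(\mathrm{Emb})$ fails. □

**Remark 3** When $q$ is even, recursion (1.1) in $L_p$ is itself algebraic of degree $q$. Indeed, $y_{n+1}=Jx_{n+1}$ is an affine function of $\mu_1,\dots,\mu_n$. One reads $s_n=\int y_{n+1}^q$ and sets
$$x_{n+1}=s_n^{(2-q)/q}\,y_{n+1}^{\,q-1},$$
with $x_{n+1}=0$ if $s_n=0$. Thus $L_p$ has a universal algebraic method only for those exponents at which this formula makes (1.1) algebraic, and the degree can never be lowered.

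**Remark 4** The Sobolev space $W^{m,p}(\mathbb R^n)$, $1<p<\infty$, is isomorphic to $L_p$ through Bessel potentials [18, Chapter V]. For $p\ne2$, therefore, no linearly preconditioned method on it is universal, however it uses the explicit map $J$.

**Remark 5** In $L_p$, the equation $A_\omega x=0$ is a linear integral equation of the first kind. Its kernel $\sum_jg_j(s)g_j(t)$ is symmetric and belongs to $L_q((0,1)^2)$.

## 5 Application to Hammerstein equations

Chidume and Idu also treat the equation $u+KFu=0$, where $F:E\to E^*$ and $K:E^*\to E$ are bounded and maximal monotone [2, Theorem 6.7]. Our lower bound applies to this problem on some of the spaces they allow, even when $K$ is a fixed linear map known to the method.

**Theorem 5.1** *Let $1<p<\infty$, $p\ne2$, and $q=p/(p-1)$. Give $E=L_p\times L_q$ the Euclidean product norm, and define $K:L_q\times L_p\to E$ by $K[g,h]=[h,-g]$. Consider a method that receives values of $F$ and is either algebraic, with unrestricted degrees, or of class $C^2$. Then there is a continuous affine monotone map $F:E\to E^*$ such that $u+KFu=0$ has exactly one solution, and the iterates do not converge weakly to it.*

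*Proof* The map $K$ is an isomorphism and $\langle K\mu,\mu\rangle=0$ for all $\mu\in E^*$. Hence $K$ and $F_\omega=A_\omega-K^{-1}$ are monotone. Moreover,
$$u+KF_\omega u=KA_\omega u .$$

Define a new method that, on receiving $\mu_n$ at $x_n$, passes $\mu_n-K^{-1}x_n$ to the given method. By induction, the new method is again algebraic with $d=\infty$, or of class $C^2$. Its run on $A_\omega$ is the run of the given method on $F_\omega$.

The space $E^*$ contains $L_{\min\{p,q\}}$, so it has no $C^2$ bump by Lemma 2.4(b). By Remark 1, $(\mathrm{Pol}_\infty)$ also fails. Theorem 3.7(b) gives the required $\omega$. □

**Remark 6** This space is isomorphic to its dual, so it has a universal linearly preconditioned method. In $L_{4/3}$ the situation is reversed: universal algebraic and $C^\infty$ methods exist, but linearly preconditioned ones do not.

## 6 Application to convex minimization

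A minimization method may use function values as well as subgradients. We enlarge the three types accordingly. An algebraic method may, at any step, choose to read $f(x_n)$ in place of $Q_\sigma$. The maps $P_n$ and $\Psi_n$ may take $f(x_1),\dots,f(x_n)$ as further arguments, while remaining $C^k$ and continuous, respectively.

**Theorem 6.1** *Let $E$ be separable, infinite-dimensional, uniformly convex and uniformly smooth. For each enlarged type, the following are equivalent.*

(a) *Some method of that type converges strongly to a minimizer of every convex $f:E\to\mathbb R$ that is bounded on bounded sets and attains its minimum.*

(b) *Some method of that type converges weakly to the minimizer of every continuous strictly convex quadratic functional that attains the minimum value zero.*

(c) *The associated condition holds.*

*Proof* Clearly (a) implies (b). For $f$ as in (a), the subdifferential is bounded, and it is maximal monotone by Rockafellar's theorem [19]. Thus (c) implies (a) by Theorem 3.9.

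Suppose that (c) fails, and apply the method to the functionals $f_\omega$. For data $(B,b)$, the additional information at step $i$ is
$$\tfrac12\|Bx_i-b\|^2=\tfrac12\|r_i\|^2 .$$
For a $C^k$ method, the iterates remain $C^k$ functions of the data. For a preconditioned method they remain continuous, and in a frozen algebraic run the new readings are polynomials in the data. In these last two cases, (3.4) gives $\|r_i^\alpha\|^2\to\|r_i\|^2$, so the induction in Lemma 3.4 continues to hold.

The proofs of Lemmas 3.5 and 3.6 and of Theorem 3.7 use no other properties of the method. Hence weak convergence fails for some $f_\omega$ with $B$ injective, and (b) is false. □

## 7 Conclusion

The recursion of Chidume and Idu dispenses with resolvents but retains $J^{-1}$. In separable, infinite-dimensional, uniformly convex and uniformly smooth spaces, Theorem 3.9 determines when this map can be replaced by polynomial operations, by smooth maps, or by linear preconditioners. Linear and bilinear operations suffice only in spaces isomorphic to a Hilbert space. In $L_p$, no universal algebraic method has smaller degree than (1.1), and none exists unless the conjugate exponent is an even integer.

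The lower bounds concern deterministic methods. They use gradients of quadratic functionals with compact Hessian, so they do not apply to methods intended only for strongly monotone maps. The methods constructed in Theorem 3.9 show that the three conditions are exact; no efficiency is claimed for them.
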